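# SELECTIVE CLASSIFIER ENSEMBLE AT A FIXED PARAMETER BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble can abstain much better than a single network of the same size and accuracy. We ask how many parameters this advantage is worth and how wide the members should be. We answer both questions in a Gaussian random-feature model of memorization, where all models that fit the training set are equally accurate. With isotropic features and $b$ parameters per training sample, the best single model has excess AURC (area under the risk-coverage curve) $e^{-b/2+O(\sqrt b)}$. An ensemble of about $2b$ members, each barely wide enough to fit the data, reaches $4^{-b+O(\sqrt b)}$. Our main theorem is the matching lower bound. It holds for any number of independently trained members, of any widths and temperatures, provided that each fits the data or minimizes a convex loss with weight decay. For abstention, ensembling therefore multiplies the budget by an asymptotic factor of exactly $4\ln2\approx2.77$.

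## 1 INTRODUCTION

A selective classifier answers only on the inputs where it is most confident. The paper *Selective Classifier Ensemble* (SCE) studies the softmax response (SR) ensemble, which averages the members' probabilities and uses the largest average as its confidence. SCE separates *definite* samples, on which the members agree, from *ambiguous* samples. Under assumptions on these two groups, it proves that the ensemble beats one of its members at low coverage.

That comparison gives the ensemble several times as many parameters as its competitor. Appendix F.2 of SCE reports a fairer experiment. On CIFAR-10, four VGG-16 networks and one VGG-16 with about four times the parameters have similar accuracy, yet their AURCs are $49.3\times10^{-4}$ and $89.2\times10^{-4}$. The theory in SCE does not address this comparison. It raises the following question: *once accuracy has saturated, how should further parameters be divided between width and members in order to abstain well?*

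We study this question in a model where the two groups of samples arise from the data. Our contributions are as follows.

- We prove a separation at equal size and equal accuracy. The ensemble's error exponent is at least $4\ln2$ times that of every single model, for any correlation structure of the training inputs. The gain disappears if logits are averaged in place of probabilities.
- For isotropic features, we prove that this factor is optimal over the training methods named in the abstract. Among ensembles of equal width, only the interpolation threshold attains it.

## 2 PROBLEM FORMULATION

There are $n$ training samples $(x_j,y_j)$, each with $P=\lfloor bn\rfloor$ features. The labels are fair signs, independent of each other and of the features. The $n\times P$ feature matrix has independent $N(0,\Gamma)$ columns, where $\Gamma$ is any nonsingular correlation matrix. Equivalently, the features are Gaussian projections of unit inputs with Gram matrix $\Gamma$. The *isotropic* case is $\Gamma=I$.

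With probability $q\in(0,1)$, a test sample is *definite*: it is a uniformly chosen training sample. Otherwise it is *ambiguous*: it has fresh features $N(0,I_P)$ and an independent fair label. This idealizes a population of many unrelated subpopulations, a fraction $q$ of which appear in training (cf. Feldman, 2020). Appendix B replaces exact repeats by noisy ones.

The selective risk $R(\phi)$ is the error rate on the most confident fraction $\phi$ of the test distribution, with ties broken at random. Every classifier satisfies $R(\phi)\ge R^*(\phi):=(\phi-q)_+/(2\phi)$. The *excess AURC* is
$$\mathcal E:=\int_0^1\big(R(\phi)-R^*(\phi)\big)\,d\phi .$$
All classifiers that are correct on the training set have the same test error, $(1-q)/2$.

We fix $b\ge2$, $q$ and the number of members, and let $n\to\infty$. "With high probability" (w.h.p.) refers to the training data and seeds. The letter $C$ denotes constants depending only on $q$. The variables $Z,Z_1,Z_2,\dots$ are independent standard Gaussians with distribution function $\Phi$.

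## 3 RELATED WORK

### 3.1 ENSEMBLES IN SELECTIVE CLASSIFICATION

Lakshminarayanan et al. (2017) evaluate the SR ensemble empirically. SCE and Ding et al. (2023) prove that it improves on a member over a range of coverage. These theorems do not fix the total number of parameters.

### 3.2 ENSEMBLES VERSUS LARGE SINGLE MODELS

Abe et al. (2022) and Dern et al. (2024) argue that a large single model reproduces the benefits of an ensemble. For random-feature ridge regression, Ruben et al. (2025) use deterministic risk equivalents to show that splitting a fixed budget never lowers the optimally regularized risk. Splitting can help in other settings (Lobacheva et al., 2020; Ruben & Pehlevan, 2023). Geiger et al. (2020) recommend ensembles just beyond the interpolation threshold for accuracy, and Theisen et al. (2023) observe that the relative accuracy gain peaks there. We know of no earlier determination of the best selective risk at a fixed budget.

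### 3.3 STORAGE CAPACITY AND MEMBERSHIP FILTERS

Accepting definite samples and rejecting the rest is a membership test. Combining independent tests that each halve the false positives is a classical idea (Bloom, 1970; Dietzfelbinger & Pagh, 2008). Our construction applies it at the perceptron capacity of Cover (1965). Guo & Li (2026) relate confident errors to optimal membership testing. Their lower bounds count bits, so they do not limit a model with a given number of real weights.

Our lower bound instead uses the geometry of margins. Inequality (6) is a uniform form of the Wasserstein bound of Montanari & Zhou (2022). That convex training shifts Gaussian margins monotonically is familiar from high-dimensional M-estimation (El Karoui et al., 2013; Thrampoulidis et al., 2015). The new step converts these facts into a sharp bound on the ensemble's confidence.

## 4 METHOD

An ensemble gives its $M$ members disjoint blocks of features, of prescribed widths $D_1+\dots+D_M\le P$. Member $i$ sees the block $x^{(i)}$ and outputs the logit $\langle w_i,x^{(i)}\rangle$, where $w_i\ne0$. Define
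$$m_i=\frac{y\langle w_i,x^{(i)}\rangle}{\|w_i\|},\qquad g_i(z)=\tanh\frac{\|w_i\|z}{2},\qquad S=\sum_{i=1}^Mg_i(m_i).\tag{1}$$
The SR ensemble gives the true label probability $\frac12+\frac S{2M}$, so it ranks samples by $|S|$. On an ambiguous sample, the margins $m_i$ are independent standard Gaussians. A *single model* is the case $M=1$, $D_1=P$. Averaging the members' logits produces a single model.

The *threshold ensemble* has $M=\lceil2b\rceil-1$ members of width $\lfloor P/M\rfloor$, just above $n/2$. Each member minimizes cross-entropy with weight decay. The decay is small enough that the summed training cross-entropy is below $1/(2M)$, which is possible w.h.p.

## 5 THEORETICAL ANALYSIS

### 5.1 ASSUMPTIONS

Only Theorem 3 needs assumptions on training. Let $X_i$ be the matrix with rows $y_jx_j^{(i)}$.

**Assumption 1.** The pairs $(X_i,w_i)$ are independent, and the law of each is unchanged by permuting the rows of $X_i$.

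For $\Gamma=I$, this holds whenever each member is computed from its own shuffled rows and its own seed.

**Assumption 2.** Each member is of at least one of two kinds.

- *Interpolating*: $X_iw_i\ge0$ coordinatewise. The training algorithm is arbitrary.
- *Convex-trained*: $w_i$ is a positive multiple of a minimizer of $\sum_j\ell((X_iw)_j)+\lambda\|w\|^2$. Here $\ell:\mathbb R\to\mathbb R$ is convex, and either $\lambda>0$, or $\lambda=0$ and $\ell$ has no minimum.

The loss, the decay and the multiple (an inverse temperature) may differ between members and depend on their data. The threshold ensemble satisfies both assumptions when $\Gamma=I$.

### 5.2 ANALYSIS RESULTS

The intuition is that width and members reject ambiguous samples in different ways. Width raises the training margin to about $\sqrt b$, which a Gaussian exceeds with probability about $e^{-b/2}$. A new member costs $n/2$ parameters and halves the probability of accidental unanimity.

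We first show that the effect is present at small budgets. For $\alpha>1/2$, let $\kappa(\alpha)>0$ solve $\mathbb E(\kappa-Z)_+^2=\alpha$.

**Proposition 1.** *Let $\Gamma=I$ and $M<2b$. Take $M$ hard-margin support vector machines of width $\lfloor P/M\rfloor$ and multiply their logits by $L$. Use the highest confidence threshold that accepts every definite sample. As $L\to\infty$ and then $n\to\infty$, the accepted fraction of ambiguous samples converges in probability to*
$$f_M=2\,\Phi\big(-\kappa(b/M)\big)^M,$$
*which is strictly decreasing in $M$.*

For example, $b=2.5$ gives $f_1\approx0.21$ and $f_4\approx0.08$. The next result compares the ensemble with every single model, however it is trained.

**Theorem 2.** *For every $\Gamma$, the following hold w.h.p.*

*(a) All single models satisfy $\min\{\mathcal E,R(q)\}\ge e^{-b/2-C\sqrt b}$. If $\Gamma=I$, the maximum-margin model satisfies $\max\{\mathcal E,R(q)\}\le e^{-b/2+C\sqrt b}$.*

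*(b) The threshold ensemble satisfies $R(\phi)\le R^*(\phi)+4^{1-b}/\phi$ for all $\phi$, and $\mathcal E\le Cb\,4^{-b}$.*

One might hope to do better with many narrow members that do not fit the data, with softer probabilities, or with mixed widths. Our main theorem rules this out. Define
$$H(\alpha)=\begin{cases}\sum_{k\ge1}\dfrac{(2\alpha)^k}{2k(2k-1)},&0\le\alpha\le\frac12,\\[2mm] \ln2+\frac43\left(\alpha-\frac12\right),&\alpha>\frac12.\end{cases}$$
The series equals $\ln2$ at $\alpha=1/2$, and $4/3<\ln4$. Thus $H$ is continuous and $H(\alpha)\le\alpha\ln4$, with equality only at $0$ and $1/2$.

**Theorem 3.** *Let $\Gamma=I$, and let Assumptions 1 and 2 hold. For any $M$ and any widths, the following hold w.h.p.*

*(a) $\min\{\mathcal E,R(q)\}\ge4^{-b}e^{-C\sqrt b}$.*

*(b) Fix $\phi\in(0,q]$. If all members are convex-trained, then $R(\phi)\ge4^{-b}e^{-C_\phi\sqrt b}$, where $C_\phi$ depends only on $q$ and $\phi$.*

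*(c) Fix $\alpha>0$. If all widths are $\lfloor\alpha n\rfloor$ and $b=M\alpha$, then $\mathcal E\ge\exp(-bH(\alpha)/\alpha-o(b))$ as $M\to\infty$. For $\alpha\neq1/2$, the exponent $H(\alpha)/\alpha$ is strictly below $\ln4$.*

In the isotropic case, reaching excess AURC $\epsilon\to0$ therefore takes $(2+o(1))\,n\ln(1/\epsilon)$ parameters with a single model. With an ensemble satisfying the assumptions, $(\frac12+o(1))\,n\log_2(1/\epsilon)$ parameters are necessary and sufficient. The ratio is $4\ln2$. Proofs are in Appendix A.

## 6 DISCUSSION

Our results concern binary labels and linear readouts without intercepts, and we report no experiments. They give a mechanism for the equal-budget gap in SCE, but do not show that it is the mechanism in VGG-16. In particular, they do not explain why the wide network in that experiment also lost to a standard one.

Theorem 3 leaves two cases open: jointly trained members, and members that neither fit the data nor minimize a convex loss. Within our model, any improvement of the exponent must leave Assumption 1 or Assumption 2.

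## 7 CONCLUSION

At equal size and equal accuracy, an SR ensemble can have exponentially smaller excess AURC than every single model. For isotropic features and the training methods considered, the optimal exponent is $\ln4$ per unit of $b$, against $1/2$ for a single model. It is attained by members that are just wide enough to fit the data.

## A PROOFS

Write $[z]_t=\max(-t,\min(z,t))$, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let $X$ denote an $n\times D$ standard Gaussian matrix. We use five published results.

1. **Cover (1965).** If $n$ vectors in general position in $\mathbb R^D$ receive independent fair labels, they are strictly separable by a hyperplane through the origin with probability $\Pr(\mathrm{Bin}(n-1,\frac12)<D)$.
2. **Gardner's formula** (Gardner, 1988; Shcherbina & Tirozzi, 2003; Stojnic, 2013). If $D/n\to\alpha>1/2$, then $\max_{\|w\|=1}\min_j(Xw)_j\to\kappa(\alpha)$ in probability.
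3. **Gordon (1985).** Let $X$, $Z$, $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^D$ be independent standard Gaussians. For continuous $\Psi$ and real $c$,
$$\Pr\big(\inf\max\,[p^\top Xw+Z+\Psi]\ge c\big)\ge\Pr\big(\inf\max\,[\langle\xi,p\rangle+\langle\zeta,w\rangle+\Psi]\ge c\big).$$
The maximum is over one of the unit vectors $p,w$. The infimum is over the other and any further Euclidean argument of $\Psi$.
4. **Feige (2006).** A sum $W$ of independent nonnegative variables, each with mean at most $1$, satisfies $\Pr(W<\mathbb EW+1)\ge1/13$.
5. **Sampford (1953).** The function $h(x)=\Phi'(x)/\Phi(-x)$ is convex, and $0<h'(x)=h(x)(h(x)-x)<1$ on $\mathbb R$.

### A.1 PROOF OF PROPOSITION 1

Let $\kappa_i$ be the normalized margin of member $i$. Before scaling, its smallest signed training logit is $1$, and its logit on an ambiguous sample is $Z_i/\kappa_i$.

If the unscaled logits $l_i$ of a sample share a sign, one minus the confidence is $\exp(-L\min_i|l_i|+O(1))$. Otherwise it stays bounded away from zero. For the least confident definite sample it is $\exp(-L+O(1))$. Hence the accepted ambiguous fraction tends to $2\prod_i\Phi(-\kappa_i)$, and Gardner's formula gives $f_M$.

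Put $N(\kappa)=-\ln\Phi(-\kappa)$ and $A(\kappa)=\mathbb E(\kappa-Z)_+^2$, so that $\ln(f_M/2)=-bN/A$. Since $\kappa(b/M)$ decreases in $M$, it suffices to show that $N/A$ strictly decreases on $[0,\infty)$. Differentiation gives
$$N''/N'=h(\kappa)-\kappa,\qquad A'/A''=h(-\kappa)+\kappa.$$
Sampford's inequality implies $0<h(x)-x<(\sqrt{x^2+4}-x)/2$, so the product of these two ratios is below $1$. Thus $N'/A'$ is decreasing. Also $N'(0)/A'(0)=1<2\ln2=N(0)/A(0)$. Integrating from $0$ gives $N/A>N'/A'$ everywhere, that is, $(N/A)'<0$. □

### A.2 PROOF OF THEOREM 2

One threshold suffices to control the risk-coverage curve.

**Lemma 4.** *For $\tau\in\mathbb R$, put $d=\Pr(\text{definite},S>\tau)$ and $a=\Pr(\text{ambiguous},S>\tau)$.*

*(a) $R(\phi)\ge\frac12\min\{\phi-d,a\}$.*

*(b) If $\tau\ge0$ and $\delta=q-d+a$, then $R(\phi)-R^*(\phi)\le2\delta/\phi$ and $\mathcal E\le2\delta\ln(e/\delta)$.*

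*Proof.* The accepted set lies between $\{|S|>\theta\}$ and $\{|S|\ge\theta\}$ for some $\theta\ge0$. Exactly half of its ambiguous mass is misclassified.

(a) If $\theta\le\tau$, its ambiguous mass is at least $a$. If $\theta>\tau$, its correctly classified definite mass is at most $d$, and at least half of the rest is misclassified. Divide by $\phi\le1$.

(b) The accepted ambiguous mass is at most $2a$ if $\theta>\tau$, and at most $\phi-d$ otherwise. The misclassified definite mass is at most $q-d$. Hence $\phi(R-R^*)\le a+\frac32(q-d)\le2\delta$. Integrate $\min\{1,2\delta/\phi\}$. □

For a single model, $S$ is an odd increasing function of the margin, so we may apply Lemma 4 to the margin itself.

**Proof of Theorem 2(a).** Let $\tau=\sqrt b+1$. Each $\|x_j\|^2/P$ has mean $1$ and variance $2/P$, so $\sum_j\|x_j\|^2=(b+o(1))n^2$ w.h.p. Given the features, Rademacher contraction yields
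$$\mathbb E_y\sup_{\|w\|=1}\frac1n\sum_jy_j[\langle w,x_j\rangle]_\tau\le\mathbb E_y\Big\|\frac1n\sum_jy_jx_j\Big\|\le\sqrt b+o(1).$$
One label changes the supremum by at most $2\tau/n$. By McDiarmid's inequality, the supremum itself is at most $\sqrt b+o(1)$ w.h.p.

If a fraction $\rho$ of the training margins exceed $\tau$, it follows that $\tau(2\rho-1)\le\tau-1+o(1)$. Thus $\rho\le1-1/(3\tau)$. By Lemma 4(a),
$$R(\phi)\ge\tfrac12\min\{q/(6\tau),\,(1-q)\Phi(-\tau)\}\qquad\text{for }\phi\in[q-q/(6\tau),\,q].$$
Since $R^*=0$ on this interval, both lower bounds follow.

If $\Gamma=I$, then $b=\mathbb E(\kappa(b)-Z)_+^2\le1+\kappa(b)^2$. So w.h.p. all training margins of the maximum-margin model exceed $\sqrt b-1$. Apply Lemma 4(b) with $\delta\le\Phi(1-\sqrt b)$. □

**Proof of Theorem 2(b).** The features are almost surely in general position, and $b/M>1/2$. By Cover's theorem, every member can separate the training set w.h.p. Its training loss then tends to zero with the decay.

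Once that loss is below $1/(2M)$, each wrong-label probability is below $1/(2M)$. Every definite sample then has $S>M-1$. An ambiguous sample can have $S>M-1$ only if all its margins are positive. Lemma 4(b) applies with $\delta\le2^{-M}\le2\cdot4^{-b}$. □

### A.3 PROOF OF THEOREM 3

The proof has three parts. We bound the clipped training margins of each member. We then show that Gaussian margins imitate any such margins with probability about $4^{-b}$. Finally, we show that restricting to the most confident definite samples changes little.

For $t>0$, define
$$\psi_t(z)=\big(1-e^{-2t(t-z)}\big)_+,\qquad F(t)=\mathbb E\psi_t(Z)^2=\Phi(t)-2\Phi(-t)+e^{4t^2}\Phi(-3t).$$
Then $F(0)=0$ and $F'(t)=8t\Phi'(t)/h(3t)$. So $F$ is increasing and $F(t)\sim2t^2$ at zero. For an absolute constant $C_0$,
$$\min(t,1)\le C_0\sqrt{F(t)}.\tag{2}$$
Call a random variable $T$ *$r$-bounded* if $\mathbb E[T]_t\le r\sqrt{F(t)}$ for all $t>0$.

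**Lemma 5.** *Let $D\le bn$. W.h.p., uniformly over all $w$ as in Assumption 2, a uniformly chosen coordinate $T$ of $Xw/\|w\|$ is $(\sqrt{D/n}+o(1))$-bounded. Its standard deviation is at most $\sqrt b+2$, and at most $2$ if $w$ is convex-trained.*

**Lemma 6.** *Let $T_i$ be $r_i$-bounded with $r_i\ge0$, and let $g_i(z)=\tanh(\beta_iz)$ with $\beta_i>0$. Then*
$$\Pr\Big(\sum_ig_i(Z_i)\ge\sum_i\mathbb Eg_i(T_i)\Big)\ge\frac1{600}\exp\Big(-\sum_iH(r_i^2)-35\|r\|\Big).\tag{3}$$

**Proof of Theorem 3.** Condition on the norms $\|w_i\|$ and on each member's sorted training margins, and assume the conclusions of Lemma 5. Let $T_1,\dots,T_M$ be independent uniform draws from these lists. Let $\sigma\ge1$ bound their standard deviations, and put $S^*=\sum_ig_i(T_i)$. For a fixed $\rho\in(0,1)$, choose $\tau$ with
$$\Pr(S^*>\tau)\le\rho\le\Pr(S^*\ge\tau).$$

By Assumption 1, the lists are assigned to the training samples by independent uniform permutations. The margins of one sample therefore have the law of $(T_i)_i$. Those of two distinct samples are within total variation $M/n$ of two independent copies. The fraction of training samples with $S>\tau$ thus has mean at most $\rho$ and variance at most $(M+1)/n$. In the notation of Lemma 4, w.h.p.
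$$d\le q\rho+o(1).\tag{4}$$

Let $B=\{S^*\ge\tau\}$, $U=\mathbb I_B/\Pr(B)$ and $\epsilon_i^2=\operatorname{Var}\mathbb E[U\mid T_i]$. Centered functions of different $T_i$ are orthogonal, so Bessel's inequality gives $\sum_i\epsilon_i^2\le\operatorname{Var}U\le1/\rho-1$. The standard deviation of $[T_i]_t$ is at most $\min(t,\sigma)$. By Cauchy–Schwarz and (2),
$$\mathbb E\big([T_i]_t\mid B\big)\le\mathbb E[T_i]_t+C_0\sigma\epsilon_i\sqrt{F(t)}.$$
So, given $B$, the variable $T_i$ is $r_i$-bounded with $r_i=\sqrt{D_i/n}+C_0\sigma\epsilon_i+o(1)$.

We also have $\sum_i\mathbb E(g_i(T_i)\mid B)\ge\tau$, and $\sum_i g_i(Z_i)$ has no atoms. Lemma 6, applied to these conditional laws, gives
$$a\ge\frac{1-q}{600}\exp\Big(-\sum_iH(r_i^2)-35\|r\|\Big),\qquad\|r\|\le\sqrt b+C_0\sigma\sqrt{1/\rho-1}+o(1).\tag{5}$$
Recall that $\sum_iH(r_i^2)\le\|r\|^2\ln4$.

For (a), take $\rho=1-1/b$ and $\sigma=\sqrt b+2$. Then $\sigma\sqrt{1/\rho-1}\le4$, so $a\ge4^{-b}e^{-C\sqrt b}$. By (4), $\phi-d\ge q/(2b)$ for all $\phi\in[q-q/(3b),q]$. Apply Lemma 4(a) and integrate over this interval.

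For (b), take $\rho=\phi/(2q)$ and $\sigma=2$, and apply Lemma 4(a) at $\phi$.

For (c), repeat the proof of (a). Here $\sum_i(r_i-\sqrt\alpha)^2$ is bounded by an absolute constant. For each $\eta>0$, only $O(\eta^{-2})$ of the $r_i$ differ from $\sqrt\alpha$ by more than $\eta$, and these are bounded. Continuity gives $\sum_iH(r_i^2)\le MH(\alpha)+o(M)$ in (5). □

#### A.3.1 PROOF OF LEMMA 5

**Two uniform estimates.** Put $\alpha=D/n$. For $v\in\mathbb R^n$, let $v^\uparrow$ and $v^\downarrow$ be its $\lceil n\Phi(Z)\rceil$-th smallest and largest coordinates, and let $\Delta(v)=\|v^\uparrow-Z\|_2$. Sorting is a contraction, so $|\Delta(v)-\Delta(v')|\le\|v-v'\|/\sqrt n$. Also $\Delta(\xi)\to0$ in probability, by Wasserstein convergence of the empirical distribution.

We claim that w.h.p., for all unit $w$ and $p$,
$$\Delta(Xw)\le\sqrt\alpha+o(1),\tag{6}$$
$$\|X^\top p\|\ge\sqrt D+n\,\mathbb E(p^\downarrow Z)-o(\sqrt n).\tag{7}$$

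For (6), use Gordon's inequality with the infimum over $(w,v)$ and $\Psi=-\langle p,v\rangle-\sqrt n\Delta(v)$. The auxiliary value is
$$\inf_v\big(\|\xi-v\|-\sqrt n\Delta(v)\big)-\|\zeta\|\ge-\sqrt n\Delta(\xi)-\|\zeta\|\ge-\sqrt D-o(\sqrt n).$$
Setting $v=Xw$ in the original problem gives (6).

For (7), take the infimum over $p$ and $\Psi=-n\mathbb E(p^\downarrow Z)$. The rearrangement inequality gives $\langle\xi,p\rangle\ge n\mathbb E(p^\downarrow\xi^\uparrow)$. Since $\|p^\downarrow\|_2=n^{-1/2}$, the auxiliary value is at least $\|\zeta\|-\sqrt n\Delta(\xi)$, as required.

**An identity.** Completing the square gives
$$\mathbb E\big(\psi_t(Z)\,\mathbb I\{Z<z\}\big)=\Phi(\min(z,t))-\Phi(\min(z,t)-2t).\tag{8}$$
The right side is the largest Gaussian measure of an interval of length $2t$ inside $(-\infty,z)$. In particular,
$$\mathbb E\big(\psi_t(Z)(t-Z)\big)=\int_0^\infty\Pr(|Z+s|<t)\,ds=t.$$

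Now normalize $w$ and put $T=(Xw)^\uparrow$. By (6), $\|T\|_2\le\sqrt b+2$.

**Interpolating members.** Since $T\ge0$ and $0\le\psi_t\le1$,
$$[T]_t=t-(t-T)_+\le t-\psi_t(Z)(t-T).$$
Therefore $\mathbb E[T]_t\le\mathbb E(\psi_t(Z)(T-Z))\le(\sqrt\alpha+o(1))\sqrt{F(t)}$.

**Convex-trained members.** We first show that every nonincreasing function $u$ satisfies
$$\mathbb E[Z+u(Z)]_t\le\|u(Z)\|_2\sqrt{F(t)}.\tag{9}$$
Replacing $u$ by $u_+$, we may assume $u\ge0$. Each set $\{u>s\}$ is a left half-line, so (8) gives
$$\mathbb E[Z+u(Z)]_t=\int_0^\infty\Pr\big(u(Z)>s,\ |Z+s|<t\big)\,ds\le\int_0^\infty\mathbb E\big(\psi_t(Z)\,\mathbb I\{u(Z)>s\}\big)\,ds.$$
The last integral equals $\mathbb E(\psi_t(Z)u(Z))$, and Cauchy–Schwarz proves (9).

The optimality conditions provide a vector $p$ of negated subgradients of $\ell$ such that $X^\top p$ is a nonnegative multiple of $w$. Assumption 2 ensures $p\neq0$, so we normalize it. Convexity of $\ell$ makes $p$ and $Xw$ oppositely ordered. Hence
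$$\|X^\top p\|=\langle p,Xw\rangle=n\,\mathbb E(p^\downarrow T).$$
The variable $\pi=\sqrt n\,p^\downarrow$ has $\|\pi\|_2=1$, and (7) gives $\mathbb E(\pi(T-Z))\ge\sqrt\alpha-o(1)$. Expanding $\|T-Z-\sqrt\alpha\pi\|_2^2$ and using (6), we obtain
$$T=Z+u+e,\qquad u=\sqrt\alpha\,\pi,\qquad\|e\|_2\le\eta=o(1),$$
where $u$ is a nonincreasing function of $Z$. Pointwise,
$$[T]_t\le[Z+u+\sqrt\eta\,]_t+\min(2t,|e|)\,\mathbb I\{e>\sqrt\eta\}.$$
The last term has mean at most $2\eta\min(t,1)$. By (9) and (2), $T$ is $(\sqrt\alpha+\sqrt\eta+2C_0\eta)$-bounded.

Finally, $T$ is nondecreasing in $Z$, so $\operatorname{Cov}(T,u)\le0$. Thus $\operatorname{Var}T\le\operatorname{Cov}(T,Z+e)$, and the standard deviation of $T$ is at most $1+\eta$. □

#### A.3.2 PROOF OF LEMMA 6

We need two scalar inequalities, proved in Section A.3.3.

**Lemma 7.** *Let $Q(t)=1+1.2t+0.75t^2$ and $\mu(t)=\mathbb E\min(|Z|,t)$. Then $F(t)Q(t)\le2t^2$ and $F(t)\le2\mu(t)^2$ for all $t>0$.*

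**Comparison variables.** Let $V_i=|Z_i|$, and define independent variables $Y_i$ as follows.

- If $r_i^2\le1/2$, let $Y_i=s_iV_i$, where $s_i$ is an independent sign with mean $\theta_i=\sqrt2\,r_i$.
- If $r_i^2>1/2$, let $Y_i=c_i+V_i$, where $c_i>0$ solves $Q(c_i)=2r_i^2$.

We claim that $\mathbb E[Y_i]_t\ge\mathbb E[T_i]_t$ for all $t$. In the first case, $\mathbb E[Y_i]_t=\theta_i\mu(t)\ge r_i\sqrt{F(t)}$. In the second case, the claim is immediate for $t\le c_i$. For $t>c_i$, consider
$$c\mapsto\mathbb E\min(c+|Z|,t)-\sqrt{F(t)Q(c)/2},\qquad c\in[0,t].$$
The quadratic $Q$ has negative discriminant, so $\sqrt Q$ is convex and this function is concave. By Lemma 7 it is nonnegative at both endpoints, and hence at $c_i$. This proves the claim.

Since $g_i(z)=\int_0^\infty[z]_t\,(-g_i''(t))\,dt$ and $g_i''\le0$ on $(0,\infty)$, we get $\mathbb Eg_i(Y_i)\ge\mathbb Eg_i(T_i)$.

**Reaching the mean.** Let $G=\sum_ig_i(Y_i)$. We show that
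$$\Pr(G\ge\mathbb EG)\ge1/300.\tag{10}$$
The function $f(V)=\mathbb E(G\mid V)$ is concave on the positive orthant, and $V$ has a log-concave density. By Prékopa's theorem that marginals preserve log-concavity, $J(x)=\Pr(f(V)\ge x)$ is log-concave. The variable $J(f(V))$ stochastically dominates a uniform variable. Jensen's inequality gives $\ln J(\mathbb Ef(V))\ge\mathbb E\ln J(f(V))\ge-1$. So $f(V)\ge\mathbb EG$ with probability at least $1/e$.

Given $V$, we have $G-f(V)=2\sum_ia_i(p_i-B_i)$, summed over the indices of the first case. Here $a_i=g_i(V_i)>0$, and the $B_i=\mathbb I\{s_i=-1\}$ are independent with means $p_i\le1/2$. Note that $1-p_i\ge4^{-p_i}$.

If $\sum_ip_i<1$, all $B_i$ vanish with probability at least $1/4$. Otherwise, sort the $a_i$ decreasingly and take the first $k$ with $\sum_{i\le k}p_i\ge1$. This sum is at most $3/2$, so $B_1=\dots=B_k=0$ with probability at least $1/8$. In that event, $\sum_{i\le k}a_i(p_i-B_i)\ge a_k$. Independently, Feige's inequality for the variables $a_iB_i/a_k$ gives $\sum_{i>k}a_i(p_i-B_i)\ge-a_k$ with probability at least $1/13$.

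Thus $\Pr(G\ge f(V)\mid V)\ge1/104$. Since $104e<300$, (10) follows.

**Change of measure.** Let $\Lambda_i$ be the logarithm of the density of $Y_i$ relative to the standard Gaussian, evaluated at $Y_i$.

In the first case, $\Lambda_i=\ln(1+\theta_is_i)$. Its mean is $H(r_i^2)$ by the power series of the logarithm. Its variance is $(1-\theta_i^2)\operatorname{artanh}^2\theta_i\le\theta_i^2=2r_i^2$, interpreted as zero at $\theta_i=1$.

In the second case, $\Lambda_i=\ln2+c_iV_i+c_i^2/2$. Since $\mathbb EV_i<0.8$, its mean is at most $\ln2+\frac23(Q(c_i)-1)=H(r_i^2)$. Its variance is $c_i^2\operatorname{Var}V_i\le0.75c_i^2\le2r_i^2$.

Let $\Lambda=\sum_i\Lambda_i$. By Chebyshev's inequality, $\Lambda$ exceeds $\sum_iH(r_i^2)+35\|r\|$ with probability at most $2/35^2<1/600$. Combine this with (10) and
$$\Pr\Big(\sum_ig_i(Z_i)\ge\mathbb EG\Big)\ge\mathbb E\big(e^{-\Lambda}\,\mathbb I\{G\ge\mathbb EG\}\big).$$
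Since $\mathbb EG\ge\sum_i\mathbb Eg_i(T_i)$, we obtain (3). □

#### A.3.3 PROOF OF LEMMA 7

For the first inequality, it suffices to show that $F'\le(2t^2/Q)'=4t(1+0.6t)/Q^2$. Equivalently,
$$Q^2=1+2.4t+2.94t^2+1.8t^3+0.5625t^4\le e^{t^2/2}(1+0.6t)\,\frac{h(3t)}{h(0)}.\tag{11}$$
We have $h(0)=0.7978\ldots$ and $h(1)=1.5251\ldots$. The tangents of the convex function $h$ at $0$ and $1$ give
$$h(3t)/h(0)\ge\max\{1+2.39t,\ 0.9+3t\}.$$
Also $e^{t^2/2}\ge1+t^2/2$. For $t\le1/2$, the first tangent shows that the right side of (11) exceeds the left by at least $t(0.59-1.01t-0.305t^2)\ge0$. For $t\ge1/2$, the second tangent gives a difference of at least
$$-0.1+1.14t-0.69t^2-0.03t^3+0.3375t^4\ge0.47-0.69t^2+0.27t^4>0.$$

For the second inequality, first let $t\le1$. Then $\mu(t)=\int_0^t2\Phi(-s)\,ds\ge t(1-0.4t)$, and
$$(1-0.4t)^2Q(t)=1+t\,(0.4-0.05t-0.408t^2+0.12t^3).$$
The bracket decreases on $[0,1]$ to $0.062$. Hence $2\mu^2\ge2t^2/Q\ge F$.

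For $t\ge1$, use $F(t)\le\mathbb E\psi_t(Z)=2\Phi(t)-1$. Both this bound and $\mu$ are increasing. The intervals $[1,1.25]$, $[1.25,2]$ and $[2,\infty)$ are covered by
$$2\mu(1)^2>0.79>2\Phi(1.25)-1,\qquad2\mu(1.25)^2>0.96>2\Phi(2)-1,\qquad2\mu(2)^2>1.$$
These follow from $\mu(1)>0.63$, $\mu(1.25)>0.696$ and $\mu(2)>0.78$. □

## B AN EXTENSION OF THEOREM 2

The separation does not require exact repeats. Suppose that a definite test sample has label $y_j$ and features $\omega x_j+\sqrt{1-\omega^2}\,x'$, where $x'\sim N(0,I_P)$ is fresh and $0<\omega<1$.

**Proposition 8.** *Let $\Gamma=I$. The lower bound of Theorem 2(a) still holds. For every $\eta>0$, there is $\omega_0<1$, independent of $b$ and $n$, such that for $\omega\ge\omega_0$ and all large $b$, an ensemble of scaled maximum-margin members has $\mathcal E\le4^{-(1-\eta)b}$ w.h.p.*

*Proof.* For a single model, a training margin of at most $\tau$ yields a test margin of at most $\tau$ with probability at least $1/2$. The proof of Theorem 2(a) therefore changes only in its constants.

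For the ensemble, fix a small $\gamma>0$. Take $M=\lfloor2b/(1+\gamma)\rfloor$ members of width $\lfloor(1+\gamma)n/2\rfloor$. By Gardner's formula, their training margins exceed some $\kappa_0(\gamma)>0$ w.h.p. Given $j$, the members err independently on a definite test sample, each with probability at most $\Phi(-\omega\kappa_0/\sqrt{1-\omega^2})$. For $\omega$ close to $1$, this is at most $4^{-1/\gamma}$.

As the logits are scaled up, $S$ tends to $M-2W$, where $W$ is the number of wrong members. On definite samples, $\Pr(W\ge\gamma M)\le2^M4^{-M}$. On ambiguous samples, $\Pr(W\le\gamma M)\le2^{-M}(e/\gamma)^{\gamma M}$. For a sufficiently large scale, Lemma 4(b) applies with $\tau=(1-2\gamma)M$ and $\delta\le3\cdot2^{-M}(e/\gamma)^{\gamma M}$. Choosing $\gamma$ small in terms of $\eta$ completes the proof. □
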